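# One City per Cut: A Short Proof that Affine Tolls Attain the Held-Karp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toriello proved that an affine approximation of the dynamic program for the asymmetric traveling salesman problem (TSP) gives a lower bound at least as large as the Held-Karp bound. We give a short proof of this theorem for arbitrary real costs. The proof assigns the dual price of each cut to a single city inside it, after which one inequality verifies every constraint. We also give short proofs of two companion results. Each fixed member of Toriello's family of bounds is computable in polynomial time for rational costs, and the affine bound never exceeds the Held-Karp bound.

**Keywords:** traveling salesman problem, dynamic program, approximate linear program, Held-Karp bound

## 1 Introduction

Two of the oldest approaches to the *traveling salesman problem* (TSP) are *linear programming* (LP) and *dynamic programming* (DP). The subtour relaxation of Dantzig, Fulkerson and Johnson [2] gives the *Held-Karp bound* [6]. The recursion of Bellman [1] and Held and Karp [5] gives the exact optimum, but has exponentially many states. *Approximate linear programming* (ALP) [3, 8] extracts bounds from such a recursion by confining the cost-to-go to a subspace of small dimension.

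Toriello [9] applied ALP to the TSP and obtained a nested family of tractable bounds. His central theorem says that the weakest of them is already at least the Held-Karp bound. In a later note [10] he showed that the two are equal.

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $V=N\cup0$ be the set of cities, and let $c_{ij}\in\mathbb R$ be the cost of traveling from $i$ to $j\ne i$. The costs need not be symmetric, metric or non-negative. Writing $\delta^+(S)$ and $\delta^-(S)$ for the arcs that leave and enter a set $S$, the Held-Karp bound is

$$z_{\rm HK}=\min\ \sum_{i\ne j}c_{ij}x_{ij}\tag{1a}$$

$$\text{s.t. } x(\delta^+(i))=x(\delta^-(i))=1,\quad\forall\, i\in V\tag{1b}$$

$$x(\delta^-(S))\ge1,\quad\forall\,\varnothing\ne S\subseteq N\tag{1c}$$

$$x\ge0.\tag{1d}$$

Nothing is lost by omitting the sets that contain city 0, because (1b) implies $x(\delta^-(S))=x(\delta^+(S))=x(\delta^-(V\setminus S))$.

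A DP *state* $(i,R)$ records the current city $i$ and the set $R$ of cities that the salesman has yet to enter, including his final return to 0. He starts at $(0,V)$ and finishes at $(0,\varnothing)$. The intermediate states are $(i,U\cup0)$ for $i\in N$ and $U\subseteq N\setminus i$. A *move* is a transition between two states of the form $(i,R)\to(j,R\setminus j)$, with $j\in R$ and $j\neq i$. The LP form of the recursion is

$$\max\ y_{0,V}\tag{2a}$$

$$\text{s.t. } y_{i,R}-y_{j,R\setminus j}\le c_{ij},\quad\text{for every move }(i,R)\to(j,R\setminus j)\tag{2b}$$

$$y_{0,\varnothing}=0.\tag{2c}$$

This is formulation (3) of [9] with the states relabeled. Keeping city 0 in $R$ gives the first, last and intermediate moves a common form.

This paper contributes the following.

i) We give a short proof of the Held-Karp comparison, Theorem 18 of [9], for all real costs. The original proof uses two families of cut prices and spreads each price equally over the cities in its set. It then checks three classes of constraints, the last by rearranging double sums with fractional coefficients. We use one family of cut prices and give each price to one city. Each cut then contributes a term with only two possible values, and it suffices to ask when that term can decrease.

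ii) We shorten the proof of tractability, Theorem 15 of [9], and reduce its operation count for separation from $O(n^{t+2}+n^3)$ to $O(n^{t+1}+n^3)$ at each fixed level $t$. We also prove the converse of the Held-Karp comparison. Neither result is used in i).

The plan of converting an optimal dual solution of (1) into a cost-to-go is Toriello's, as are our treatment of the degree constraints and the greedy step in separation. Charging a cut to one terminal inside it is familiar from Wong's multicommodity flow formulation [11] (see also [7]) and from his dual ascent method [12]. Our contribution is to apply this device directly to the DP states, so that neither flows nor the dual of the ALP are needed. Our account of [10] rests on its abstract, so we do not compare its proofs with ours, and we claim no novelty for the converse.

Section 2 defines the bounds and treats their computation. Section 3 proves the main theorem and can be read directly after Section 2.1. Section 4 concludes. As in [9], we identify an element with its singleton set and write $e_U$ for the characteristic vector of $U$. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise, and $a^+=\max\{a,0\}$. The only outside results we use are LP duality and, in Section 2.2, the equivalence of separation and optimization.

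## 2 Approximate Linear Program

Following [9], we call $y_{i,R}-y_{j,R\setminus j}$ the *toll* of a move. Constraints (2b) say that no toll exceeds the corresponding travel cost. The tolls along any tour add up to $y_{0,V}$, so every feasible solution of (2) gives a lower bound on the optimal tour cost.

### 2.1 The Bound Family

**Definition 1** ([9]). For an integer $0\le t\le\frac{n-1}2$, let $\mathcal W_t=\{W\subseteq N:|W|\le1\text{ or }|W|\ge n-t\}$. Problem $P_t$ is (2) with the intermediate values restricted to

$$y_{i,U\cup0}=\sum_{\substack{W\subseteq U\\W\in\mathcal W_t}}\lambda_{i,W}+\sum_{\substack{W\subseteq N\setminus(U\cup i)\\W\in\mathcal W_t}}\mu_{i,W},\tag{3}$$

where $\lambda$, $\mu$ and $y_{0,V}$ are free variables. Its optimal value is $z_t$.

In [9] this problem is called $P(\mathcal U_t)$. Raising $t$ only adds variables, so $z_t\ge z_0$.

The terms of (3) with $|W|\le1$ add up to an affine function of $e_U$, which we write as

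$$a_i(U)=\pi_{i,\varnothing}+\sum_{k\in U}\pi_{i,k}.\tag{4}$$

Every affine function arises in this way, by taking $\lambda=\pi$ and $\mu=0$. When $t=0$ there are no other terms. Thus $P_0$ is exactly (2) with the requirement that, for each $i\in N$, the value $y_{i,U\cup0}$ be affine in $e_U$.

### 2.2 Separation

**Theorem 2** ([9, Theorem 15], with a smaller operation count). *For fixed $t$ and $n\ge 2t+1$, the separation problem for $P_t$ can be solved with $O(n^{t+1}+n^3)$ arithmetic operations and comparisons. For rational costs, $P_t$ can be solved in polynomial time.*

The cost-to-go is affine except near the two ends of the tour, where there are few enough moves to inspect them all.

*Proof.* Given values of the variables, write $y_{i,U\cup0}=a_i(U)+h_i(U)$, where $h_i$ collects the terms of (3) with $|W|\ge n-t$. Then $h_i(U)=0$ whenever $t\le|U|\le n-t-1$. There are $O(n^t)$ variables with $|W|\ge n-t$, and each occurs in at most $2^t$ states, so we can tabulate the other values of $h$ in $O(n^t)$ operations. In $O(n^2)$ operations we also compute $\pi$ and the totals $a_i(N\setminus i)$. After this, $y_{i,U\cup0}$ can be evaluated in $O(1)$ operations whenever $U$ or $N\setminus U$ has at most $t+1$ elements.

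We can therefore check, in $O(1)$ operations each, the $2n$ moves that leave or enter city 0 and the moves

$$(i,U\cup j\cup0)\to(j,U\cup0),\qquad i,j\in N,\quad i\ne j,\quad U\subseteq N\setminus\{i,j\},$$

with $|U|<t$ or $|U|>n-t-2$. There are $O(n^{t+1})$ such moves.

Any remaining move has $t\le|U|\le n-t-2$. Then $h$ vanishes at both of its ends, and its toll is

$$\pi_{i,\varnothing}-\pi_{j,\varnothing}+\pi_{i,j}+\sum_{k\in U}(\pi_{i,k}-\pi_{j,k}).\tag{5}$$

For fixed $i$ and $j$, some maximizer $U$ is an initial segment of the $n-2$ differences $\pi_{i,k}-\pi_{j,k}$ in non-increasing order. We obtain one by accepting the $t$ largest differences, rejecting the $t$ smallest, and accepting the positive ones among the rest. This takes $2t+1$ scans, hence $O(n^3)$ operations over all pairs.

Finally, a linear function can be optimized in polynomial time over a rational polyhedron that has a polynomial-time separation algorithm and is defined by inequalities of polynomial encoding length [4, Theorem 6.4.9]. This applies to $P_t$, which has $O(n^2+n^t)$ variables, coefficients in $\{0,\pm1\}$ and right-hand sides $c_{ij}$. □

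## 3 Comparison with the Held-Karp Bound

Suppose we want to collect a price $\gamma\ge0$ for entering a set $S\subseteq N$. The obvious cost-to-go is $\gamma\,[S\subseteq R]$, which charges the salesman on his first entry. It has degree $|S|$ in $e_R$, so it is not affine in general. The next example shows how to replace it.

**Example 3.** Let $n=3$ and $S=\{1,2\}$. Let the cost-to-go be $\gamma$ when the salesman is outside $S$ and has yet to visit city 1, and 0 otherwise. For a fixed current city, this depends on at most one coordinate of $e_R$. Along the tour $0,2,3,1,0$ its values are $\gamma,0,\gamma,0,0$. The salesman pays on entering $S$, is refunded when he leaves without having visited city 1, and pays again when he returns.

The main theorem follows by doing this for every set.

**Theorem 4** ([9, Theorem 18]). *For all real costs, $z_0\ge z_{\rm HK}$.*

*Proof.* Throughout, $S$ ranges over the non-empty subsets of $N$. Since (1) is feasible and bounded, LP duality gives $\alpha,\beta\in\mathbb R^V$ and $\gamma_S\ge0$ with

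$$\sum_{k\in V}(\alpha_k+\beta_k)+\sum_S\gamma_S=z_{\rm HK},\qquad\alpha_i+\beta_j+\sum_{S:\ i\notin S,\ j\in S}\gamma_S\le c_{ij},\quad\forall\, i\ne j.$$

Choose any representative $r(S)\in S$ for each $S$, and give every state the value

$$y_{i,R}=\alpha_i-\alpha_0+\sum_{k\in R}(\alpha_k+\beta_k)+\sum_S\gamma_S\,[\,i\notin S\,]\,[\,r(S)\in R\,].\tag{6}$$

For fixed $i$ this is affine in $e_R$. Moreover, $y_{0,\varnothing}=0$ and $y_{0,V}=z_{\rm HK}$.

Consider any move $(i,R)\to(j,R\setminus j)$. The $\alpha$ and $\beta$ terms of (6) together decrease by exactly $\alpha_i+\beta_j$. The term of a set $S$ takes only the values $\gamma_S$ and 0. For it to decrease, we need $i\notin S$, and either $j\in S$ or $j=r(S)$. In both cases $j\in S$. Hence

$$y_{i,R}-y_{j,R\setminus j}\le\alpha_i+\beta_j+\sum_{S:\ i\notin S,\ j\in S}\gamma_S\le c_{ij},$$

so $y$ is feasible for $P_0$ with objective value $z_{\rm HK}$. □

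In particular, any upper bound on the ratio of the optimal tour cost to $z_{\rm HK}>0$ also holds with $z_t$ in place of $z_{\rm HK}$.

**Remark 5.** In the notation of (4), the solution (6) is

$$\pi_{i,\varnothing}=\alpha_i+\beta_0,\qquad\pi_{i,k}=\alpha_k+\beta_k+\sum_{S:\ i\notin S,\ r(S)=k}\gamma_S.$$

No division occurs, so integral dual prices give integral tolls. Averaging over a uniformly random representative replaces $[r(S)\in R]$ by $|S\cap R|/|S|$, which recovers the equal shares that [9] uses for entrance tolls. Those shares are thus averages of simpler solutions, each of which is already feasible.

We close with the reverse inequality, conjectured in [9] and proved in [10]. It shows that (6) is in fact optimal for $P_0$. The proof is the standard decomposition of a potential into level sets.

**Proposition 6** ([10]). *For all real costs, $z_0\le z_{\rm HK}$.*

*Proof.* Let $x$ be feasible for (1), and let $y$ be feasible for $P_0$ with coefficients $\pi$ as in (4). For each arc, take the constraint (2b) with the largest toll; between cities of $N$, this means maximizing (5) over all $U$. For distinct $i,j\in N$ we get

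$$\begin{aligned}c_{0j}&\ge y_{0,V}-\pi_{j,\varnothing}-\sum_{k\in N\setminus j}\pi_{j,k},\\c_{ij}&\ge\pi_{i,\varnothing}-\pi_{j,\varnothing}+\pi_{i,j}+\sum_{k\in N\setminus\{i,j\}}(\pi_{i,k}-\pi_{j,k})^+,\\c_{i0}&\ge\pi_{i,\varnothing}.\end{aligned}$$

Weight these inequalities by $x$ and add them. By (1b), the terms $\pi_{i,\varnothing}$ cancel and $y_{0,V}$ receives total weight one. Therefore

$$\sum_{i\ne j}c_{ij}x_{ij}\ge y_{0,V}+\sum_{k\in N}F_k\big((\pi_{i,k})_{i\in N\setminus k}\big),$$

where, for $p\in\mathbb R^{N\setminus k}$,

$$F_k(p)=\sum_{i\in N\setminus k}(x_{ik}-x_{0i})\,p_i+\sum_{\substack{i,j\in N\setminus k\\i\ne j}}x_{ij}\,(p_i-p_j)^+.$$

It suffices to show that $F_k\ge0$. By (1b), the sums of $x_{ik}$ and of $x_{0i}$ over $i\in N\setminus k$ both equal $1-x_{0k}$. Adding a constant to $p$ therefore leaves $F_k(p)$ unchanged, and we may assume $p\ge0$. Then $F_k(p)=\int_0^\infty F_k(e_{\{i:\,p_i>s\}})\,ds$, so we need only consider $p=e_T$ with $T\subseteq N\setminus k$. The set $S=N\setminus T$ contains $k$, and so (1b) and (1c) give

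$$F_k(e_T)=\sum_{i\in T}\sum_{j\in S}x_{ij}-\sum_{i\in T}x_{0i}=\sum_{i\in T}\sum_{j\in S}x_{ij}+\sum_{j\in S}x_{0j}-1=x(\delta^-(S))-1\ge0.\qquad\square$$

## 4 Conclusions

An affine cost-to-go attains the Held-Karp bound for a simple reason. To collect the price of a cut, it is enough to know whether the salesman is inside the set and whether he has visited one designated city in it.

The argument suggests two questions. The first is whether similar representatives can explain the strength of $P_t$ for $t\ge1$, by identifying valid inequalities for the TSP that these problems imply. The second concerns tours built greedily from an approximate cost-to-go, as proposed in [9]. Every choice of representatives gives the same bound, but different choices may give different tours, and it would be useful to know how to choose them well.
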